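# A Universal Theorem on Learning Curves for Overparameterized Deep Dichotomy Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Amari's law $\langle e^*(t)\rangle\sim d/t$ for noiseless dichotomy machines assumes a regularity condition, which fails when a student network is wider than its teacher. This paper finds the law that replaces it for sigmoidal networks of any depth. The teacher is almost any network with at least two inputs, two units in each hidden layer and three in the last. The student has the same depth, bounded hidden weights and arbitrary widths. The input density is continuous, compactly supported and positive somewhere on the decision boundary. It is proved that the student's classification error is comparable to the angle between the two real output functions, even at the singularities of the parameter space. For a student that can realize the teacher, with an analytic prior on a domain that normalizes the output scale, it follows that $\langle e^*(t)\rangle\sim(2\lambda-1)/t$, where $\lambda$ is the learning coefficient of noisy regression for the same networks. When the two architectures agree, the law is $(d-1)/t$, where $d$ is the number of weights and biases.*

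**Keywords**—Learning curve, Entropic error, Deep network, Singular model, Decision boundary, Universal theorem.

## 1. INTRODUCTION

How many parameters does a network have to learn from yes-or-no answers? Amari (1993) showed that a regular noiseless dichotomy machine with $d$ parameters has entropic error $d/t$ after $t$ examples. For a regular stochastic machine the excess entropic error is $d/(2t)$ (Amari & Murata, 1993). Related bounds and geometric results are due to Haussler, Kearns, and Schapire (1994) and Ikeda and Amari (1996).

Amari stated without proof that multilayer networks are regular. A student with surplus hidden units is not. For stochastic machines this difficulty was resolved by Watanabe (2001, 2009), who replaced $d/2$ by a geometric invariant $\lambda$, the learning coefficient. Much work has gone into computing it (e.g., Aoyagi & Nagata, 2012). That theory needs an analytic likelihood, so it does not cover noiseless labels. For these, upper bounds are known, for instance for quantized networks with narrow teachers (Buzaglo et al., 2024).

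The obstacle is that labels reveal only where the output changes sign. The whole output function determines a sigmoidal network without redundancies (Sussmann, 1992; Fefferman, 1994; Vlačić & Bölcskei, 2021), and Fukumizu (1996) proved the infinitesimal version for one hidden layer. Carlini et al. (2024) extract the weights of rectifier networks of known architecture from the bends of the decision boundary. A learning curve needs more than such uniqueness statements. We must know the order to which the boundary responds when the function changes, including changes produced by nearly cancelling surplus units.

We prove that, for a generic teacher and a student of the same depth, the response is always of first order, except for a rescaling of the output. Under the conditions stated in Section 2, this gives the coefficient $2\lambda-1$ for all widths of the student, and $d-1$ in the matched case.

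## 2. MAIN RESULT

Let $\sigma(z)=e^z/(1+e^z)$. Networks of $\tanh$ units differ only by a linear change of parameters. The teacher has $n=m_0$ inputs and $L\ge1$ hidden layers of widths $m_1,\dots,m_L$. Writing $m=m_L$, it computes

$$\mathbf a^0=\mathbf x,\qquad \mathbf z^l=A^l\mathbf a^{l-1}+\mathbf b^l,\qquad a^l_i=\sigma(z^l_i),\qquad f_0=c_0+\sum_{i=1}^m c_ia^L_i .$$

The label is $1$ if $f_0(\mathbf x)>0$ and $-1$ otherwise. The set $\{f_0=0\}$ is the *boundary*. We call the teacher *generic* if the following hold.

* **(G1)** Every $m_l\ge2$. The rows of each $A^l$ are linearly independent over $\mathbb Q$, no two rows are proportional, and no column is zero.
* **(G2)** $m\ge3$, and $c_0,\dots,c_m$ are linearly independent over $\mathbb Q$.
* **(G3)** $\nabla f_0\ne0$ on the boundary, and no nontrivial integer combination of the $z^l_i$ is constant on a nonempty open part of it.

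When the widths are as required, Lebesgue-almost every teacher is generic (Lemma 1).

Inputs are drawn independently from a continuous, compactly supported density $p$ that is positive at some boundary point. Let $\|\cdot\|$ be the norm of $L^2(p)$. We rescale the $c_i$ so that $\|f_0\|=1$, which affects neither the labels nor genericity.

The student is a fully connected network with $L$ hidden layers of arbitrary widths $m'_1,\dots,m'_L$. Its parameter is $\mathbf w=(\mathbf u,\mathbf v)\in\mathbb R^d$, where $\mathbf v$ consists of the output weights and output bias. Its output function is $f_{\mathbf w}$. Let $\varepsilon(\mathbf w)$ be the probability that its label differs from the teacher's. Let $\theta(\mathbf w)\in[0,\pi]$ be the angle between $f_{\mathbf w}$ and $f_0$ in $L^2(p)$.

Positive constants $C$ and $\gamma$ may depend on the teacher, the architectures, $p$, the weight bound and the prior. The symbol $\asymp$ means equality up to such factors.

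### 2.1. Stability Theorem

**THEOREM 1.** *Let the teacher be generic and let $R>0$. For all $\mathbf w$ with $|\mathbf u|\le R$ and $f_{\mathbf w}\not\equiv0$,*

$$C^{-1}\theta(\mathbf w)\le\varepsilon(\mathbf w)\le C\,\theta(\mathbf w).$$

*Moreover, with probability at least $1-Ce^{-\gamma a}$, every such $\mathbf w$ that classifies $t$ examples correctly has $\theta(\mathbf w)\le a/t$.*

Thus any algorithm that fits the labels with bounded hidden weights recovers the teacher's real output, up to scale, at the rate $1/t$.

### 2.2. Universal Theorem

Let $W$ be a compact subanalytic set, such as a box, with $f_{\mathbf w}=f_0$ at some interior point. The prior $q$ is a probability measure on $W$ whose density is the restriction of a positive analytic function. Let $Z_t$ be the prior measure of the students that classify the first $t$ examples correctly. The entropic learning curve of the Gibbs algorithm is

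$$\langle e^*(t)\rangle=\langle\log Z_t\rangle-\langle\log Z_{t+1}\rangle ,$$

where the average is over the inputs and the teacher is fixed.

The learning coefficient $\lambda$ is defined by

$$q\{\|f_{\mathbf w}-f_0\|\le\delta\}=\delta^{2\lambda+o(1)},\qquad\delta\to0 .$$

It is the coefficient in Watanabe's learning curve $\lambda/t$ for observing $f_0(\mathbf x)$ in Gaussian noise.

Labels ignore the scale of $\mathbf v$. To compare the two problems we use a domain that bounds the weights after normalization of the output:

$$W_R=\{\mathbf w:\ |\mathbf u|\le R,\ \ |\mathbf v|\le R\|f_{\mathbf w}\|,\ \ \tfrac12\le\|f_{\mathbf w}\|\le2\}.$$

**THEOREM 2.** *Let the teacher be generic, with $d_0$ weights and biases.*

*(a) The limit $\kappa=\lim_{t\to\infty}t\langle e^*(t)\rangle$ exists, and $q\{\theta\le\delta\}=\delta^{\kappa+o(1)}$.*

*(b) Let $m_l'\ge m_l$ for all $l$, and let $W=W_R$, where $R$ exceeds the norm of the teacher's parameter. Then*

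$$\boxed{\ \langle e^*(t)\rangle\sim\frac{2\lambda-1}{t}\ }$$

*and, with $m_{L+1}=1$,*

$$d_0-1\ \le\ 2\lambda-1\ \le\ d_0-1+\sum_{l=1}^L(m_l'-m_l)\,m_{l+1}. \tag{2.1}$$

*(c) If $m_l'=m_l$ for all $l$, then $\langle e^*(t)\rangle\sim(d-1)/t$ for every $W$ and $q$ as above.*

The upper bound in (2.1) is of a kind familiar from Watanabe (2001). It grows linearly in the student's widths, although $d$ grows quadratically when $L\ge2$.

## 3. FUNDAMENTAL CONCEPTS AND A SKETCH OF PROOF

The proof has three stages.

1. If a linear combination of $\mathbf w$-derivatives of the student, of any orders, vanishes on a piece of the boundary, it is a constant multiple of $f_0$.
2. Consequently, the boundary values of $f_{\mathbf w}$ and its deviations from a multiple of $f_0$ generate the same ideal of analytic functions of $\mathbf w$. This gives Theorem 1.
3. Theorem 1 supplies the scaling of $Z_t$, and a bound on second differences turns that scaling into the learning curve.

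For the first stage we need some classes of functions on $\mathbb R^n$. Let $\mathcal A_{-1}$ be the real constants, $\mathcal A_0$ the real affine functions, and

$$\mathcal A_l=\mathcal A_{l-1}+\operatorname{span}_{\mathbb R}\{\sigma(\zeta):\zeta\in\mathcal A_{l-1}\}.$$

The preactivations in layer $l$ of any network lie in $\mathcal A_{l-1}$. For $l\ge0$ define:

* $\mathcal R_l$, the real algebra generated by $\mathcal A_l$, which is closed under differentiation;
* $S_l$, the complex algebra generated by the coordinates and all $e^\zeta$ with $\zeta\in\mathcal A_{l-1}$;
* $K_l$, the fraction field of $S_l$.

Each element of $\mathcal R_l$ is an element of $S_l$ divided by a product of positive functions $1+e^\zeta$.

We use the following theorem of Ax (1971, Theorem 3). *If analytic functions $\zeta_1,\dots,\zeta_k$ on a connected manifold are $\mathbb Q$-linearly independent modulo constants, then the field generated over $\mathbb C$ by the $\zeta_j$ and $e^{\zeta_j}$ has transcendence degree at least $k+\operatorname{rank}(d\zeta_1,\dots,d\zeta_k)$.*

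Let $M\subset\mathbb R^n$ be a connected analytic submanifold. Let $\Lambda$ be a finite-dimensional $\mathbb Q$-space of real analytic functions on $M$, taken modulo constants. Write $F_M(\Lambda)$ for the field generated over $\mathbb C$ by the coordinates and all $\zeta$ and $e^\zeta$ with $\zeta\in\Lambda$. Then

$$\Delta_M(\Lambda):=\operatorname{trdeg}F_M(\Lambda)-\dim\Lambda-\dim M\ \ge\ 0. \tag{3.1}$$

To see this, add to a basis of $\Lambda$ just enough coordinates to reach full rank, apply Ax's theorem, and discard the exponentials of those coordinates. Submodularity of transcendence degree gives

$$\Delta_M(\Lambda\cap\Lambda')+\Delta_M(\Lambda+\Lambda')\le\Delta_M(\Lambda)+\Delta_M(\Lambda'). \tag{3.2}$$

This way of counting is the predimension method (see Zilber, 2005). A global divisibility theorem for exponential polynomials, in a similar spirit to our first stage, is due to Henson, Rubel, and Singer (1989).

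Call $\Lambda\subset\mathcal A_{l-1}/\mathbb R$ *closed* if each of its elements is an affine combination of coordinates and functions $\sigma(\zeta)$ with $\zeta$ representing an element of $\Lambda$. Every finite subset of $\mathcal A_{l-1}$ lies in a closed space: adjoin recursively the arguments of all the sigmoids that occur. If $\Lambda$ is closed, $F_M(\Lambda)$ is algebraic over the field generated by the coordinates and the exponentials of a basis.

We record two consequences for functions $\zeta_1,\dots,\zeta_k\in\mathcal A_{l-1}$ that are $\mathbb Q$-independent modulo $\mathcal A_{l-2}$.

**(A)** *On $\mathbb R^n$, the $e^{\zeta_j}$ are algebraically independent over $K_{l-1}$.*

**(B)** *Let $\Gamma$ be a connected analytic hypersurface on which no nonzero element of $S_{l-1}$ vanishes identically, so that $K_{l-1}$ restricts to $\Gamma$. Then on $\Gamma$ the $e^{\zeta_j}$ have transcendence degree at least $k-1$ over $K_{l-1}$.*

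Indeed, $K_{l-1}$ is the directed union of the fields $F(\Lambda')$, with $\Lambda'\subset\mathcal A_{l-2}/\mathbb R$ closed and so large that $F(\Lambda')$ contains the $\zeta_j$. Each has transcendence degree at most $n+\dim\Lambda'$. Apply (3.1) to $\Lambda'+\operatorname{span}_{\mathbb Q}(\zeta_j)$. In case (B), the hypothesis ensures that this space keeps its dimension on $\Gamma$.

## 4. PROOF OF THE THEOREMS

### 4.1. Functions That Vanish on the Boundary

**LEMMA 1.** *Under (G1), for each $l$ the $z^l_i$ are $\mathbb Q$-independent modulo $\mathcal A_{l-2}$, and the $a^l_i$ are algebraically independent over $K_{l-1}$. If $m_0,\dots,m_{L-1}\ge2$ and $m_L\ge3$, almost every teacher is generic.*

*Proof.* For $l=1$ the statement about $\mathbf z^l$ is part of (G1). In any layer it implies the statement about $\mathbf a^l$, by (A). The $a_i^l$ are then linearly independent modulo $\mathcal A_{l-1}\subset K_{l-1}$, and (G1) gives the statement about $\mathbf z^{l+1}$.

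Next, $dz^l_i\wedge dz^l_{i'}\not\equiv0$ for $i\ne i'$. This is clear for $l=1$. For the induction step, write

$$dz_i^{l+1}=\sum_jA^{l+1}_{ij}\,a_j^l(1-a_j^l)\,dz^l_j .$$

The wedge of two such forms is a polynomial in $\mathbf a^l$ over $K_{l-1}$. Its coefficient of $(a^l_ja^l_{j'})^2$ is a $2\times2$ minor of the two rows times $dz^l_j\wedge dz^l_{j'}$, and some minor is nonzero.

Let $\zeta$ be a nontrivial integer combination of the $z^l_i$. It is nonconstant by the first paragraph. If all $c_i\neq0$, then

$$df_0\wedge d\zeta=\sum_ic_i\,a^L_i(1-a^L_i)\,dz^L_i\wedge d\zeta\not\equiv0,$$

since otherwise every $dz^L_i$ would be parallel to $d\zeta$. This analytic form does not depend on $c_0$, and its zero set has $\sigma$-finite $(n-1)$-dimensional measure. It can therefore contain an open part of a regular boundary for only countably many $c_0$. Together with Sard's theorem, this gives (G3) for almost every $c_0$.

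The set of weights violating (G3) is a countable union of subanalytic sets, so Fubini's theorem applies. Conditions (G1) and (G2) exclude only countably many proper algebraic sets. ∎

From now on the teacher is generic, and $\Gamma$ is a nonempty connected open part of the boundary inside $\{p>0\}$. Let $H$ be the number of the teacher's hidden units. Let $\Theta$ be the $\mathbb Q$-span of their preactivations on $\Gamma$, modulo constants. By (G3), $\dim\Theta=H$.

**LEMMA 2.** *$\Delta_\Gamma(\Theta)=0$, and $\Delta_\Gamma(\Theta')>0$ for every proper subspace $\Theta'\subset\Theta$.*

*Proof.* Regard $f_0$ as a linear polynomial in indeterminates $(\mathbf x,\mathbf a)$, where $\mathbf a$ lists all hidden activations. By (3.1), the prime ideal of polynomial relations that hold on $\Gamma$ has height at most one. It is therefore $(f_0)$, and $\Delta_\Gamma(\Theta)=0$.

Suppose $\Delta_\Gamma(\Theta')=0$ with $k=\dim\Theta'<H$. Choose a basis of $\Theta'$ consisting of integer combinations of preactivations. Its exponentials are Laurent monomials $\mu_1,\dots,\mu_k$ in the quantities $e^{z_i}=a_i/(1-a_i)$. On $\Gamma$, the field $F'=\mathbb C(\mathbf x,\boldsymbol\mu)$ has transcendence degree at least

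$$(H+n-1)-(H-k)=k+n-1=\operatorname{trdeg}F_\Gamma(\Theta').$$

Hence $F_\Gamma(\Theta')$ is algebraic over $F'$, and some nonzero polynomial $Q(\mathbf x,\boldsymbol\mu)$ vanishes on $\Gamma$. As a rational function of the indeterminates, $Q=f_0^jU$, where $j\ge1$ and $U$ has neither a zero nor a pole along $f_0=0$.

For $\boldsymbol\xi\in\mathbb Q^H$ annihilating $\Theta'$, consider the derivation

$$D=\sum_i\xi_i\,a_i(1-a_i)\frac{\partial}{\partial a_i}.$$

It kills $\mathbf x$, $\boldsymbol\mu$ and hence $Q$. Thus $jDf_0/f_0=-DU/U$, and $f_0$ divides

$$Df_0=\sum_{i=1}^mc_i\xi^L_i\,a^L_i(1-a^L_i).$$

The quotient has degree at most one. Let $\beta_i$ be its coefficient of $a^L_i$. Since $Df_0$ has no mixed terms, $\beta_i/c_i=-\beta_{i'}/c_{i'}$ for all $i\ne i'$. As $m\ge3$, all $\beta_i$ vanish, and therefore so do all $\xi_i^L$.

Let $l<L$ be the highest layer on which some annihilator $\boldsymbol\xi$ is nonzero, and use this $\boldsymbol\xi$. Every $z_i^{l+1}$ belongs to $\Theta'$. Since $Df_0=0$, $D$ induces a derivation of the field $\mathbb C(\mathbf x,\mathbf a)$ on $\Gamma$. It kills $F'$, and so kills everything algebraic over $F'$. Hence, on $\Gamma$,

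$$0=Dz_i^{l+1}=\sum_jA_{ij}^{l+1}\xi^l_j\,a^l_j(1-a^l_j).$$

This polynomial does not involve the last layer, so it is the zero polynomial. Then $A^{l+1}$ has a zero column, contrary to (G1). ∎

**LEMMA 3.** *No nonzero element of $S_{L-1}$ vanishes on $\Gamma$.*

*Proof.* Otherwise let $l\le L-1$ be least such that some nonzero $g\in S_l$ vanishes on $\Gamma$. Take a closed $\Lambda\subset\mathcal A_{l-1}/\mathbb R$ containing the exponents in $g$. By minimality of $l$, the space $\Lambda$ keeps its dimension on $\Gamma$. The relation $g=0$ then gives $\Delta_\Gamma(\Lambda)=0$.

By (3.1) and (3.2), $\Delta_\Gamma(\Lambda\cap\Theta)=0$. Lemma 2 shows that $\Theta\subset\Lambda$ on $\Gamma$. In particular $l\ge1$, and each $z_i^{l+1}$ agrees on $\Gamma$ with an element of $\mathcal A_{l-1}$.

Since $A^{l+1}$ has rank at least two, the $a^l_j$ satisfy two independent linear equations over $K_{l-1}$ on $\Gamma$. Their transcendence degree over $K_{l-1}$ is at most $m_l-2$. This contradicts (B) and Lemma 1. ∎

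**LEMMA 4.** *Let $\zeta_\alpha\in\mathcal A_{l-1}\setminus\mathcal A_{l-2}$ be finitely many functions, distinct up to sign, and let $P_\alpha\in K_{l-1}[T]$. If $\sum_\alpha P_\alpha(\sigma(\zeta_\alpha))\in K_{l-1}$, then every $P_\alpha$ is constant in $T$.*

*Proof.* The construction in this proof will be used again. Choose $\eta_1,\dots,\eta_k\in\mathcal A_{l-1}$, $\mathbb Q$-independent modulo $\mathcal A_{l-2}$, such that

$$\zeta_\alpha=\mathbf n_\alpha\cdot\boldsymbol\eta+\omega_\alpha,\qquad \mathbf n_\alpha\in\mathbb Z^k\setminus\{0\},\quad\omega_\alpha\in\mathcal A_{l-2}.$$

The sum is a rational function $G(Y)$ of $Y_j=e^{\eta_j}$, with coefficients in $K_{l-1}$.

Take a subfield of $K_{l-1}$, finitely generated over $\mathbb Q$, that contains the $e^{\omega_\alpha}$, the coefficients of the $P_\alpha$ and the $c_i$. Embed it in $\mathbb C$ by a field homomorphism $\iota$. The additive group generated by the $\omega_\alpha$ is free, so it has a homomorphism $b$ to $\mathbb C$ with $e^{b(\omega)}=\iota(e^\omega)$. Put $\phi_\alpha(\mathbf y)=\mathbf n_\alpha\cdot\mathbf y+b(\omega_\alpha)$. Applying $\iota$ and setting $Y=e^{\mathbf y}$ turns $G$ into the meromorphic function

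$$\widetilde G(\mathbf y)=\sum_\alpha(\iota P_\alpha)\big(\sigma(\phi_\alpha(\mathbf y))\big),\qquad\mathbf y\in\mathbb C^k .$$

The poles of $\sigma$ are the odd multiples of $\pi\mathrm i$, each with residue $1$. Let $\Pi_\alpha=\{\phi_\alpha=\pi\mathrm i\}$. We claim:

$$\Pi_\alpha\text{ is a pole of }\sigma(\phi_\beta)\text{ only if }\zeta_\beta\text{ is an odd multiple of }\zeta_\alpha. \tag{4.1}$$

If it is a pole, then $\mathbf n_\beta=\rho\,\mathbf n_\alpha$ with $\rho\in\mathbb Q$, and $b(\omega_\beta)-\rho b(\omega_\alpha)\in\pi\mathrm i\mathbb Q$. Thus $e^{j(\omega_\beta-\rho\omega_\alpha)}=1$ for some integer $j\ge1$. The $\omega$'s are real valued, so $\omega_\beta=\rho\omega_\alpha$. Hence $\zeta_\beta=\rho\zeta_\alpha$ and $\phi_\beta=\rho\phi_\alpha$, and $\rho$ must be an odd integer.

Call $\alpha$ *active* if $P_\alpha$ is nonconstant. Call an active $\alpha$ *maximal* if no other active $\zeta_\beta$ is an odd multiple of $\zeta_\alpha$. Every active $\zeta_\alpha$ has an odd multiple that is maximal. By (4.1), $\widetilde G$ has a pole along $\Pi_\alpha$ for each maximal $\alpha$. But the hypothesis and (A) say that $G$ is constant. So no index is active. ∎

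Let $\mathcal T$ be the real vector space of finite sums

$$\sum_\alpha P_\alpha(\sigma(\zeta_\alpha)),\qquad\zeta_\alpha\in\mathcal A_{L-1},\quad P_\alpha\in\mathcal R_{L-1}[T],\quad P_\alpha(1)-P_\alpha(0)\in\mathbb R .$$

It contains $f_0$ and every $\mathbf w$-derivative of $f_{\mathbf w}$, of every order and at every $\mathbf w$. This is because the $\mathbf w$-derivatives of last-layer preactivations lie in $\mathcal R_{L-1}$, while $\sigma',\sigma'',\dots$ are polynomials in $\sigma$ that vanish at $0$ and $1$.

**LEMMA 5.** *If $g\in\mathcal T$ vanishes on $\Gamma$, then $g$ is a constant multiple of $f_0$.*

*Proof.* Terms with $\zeta_\alpha\in\mathcal A_{L-2}$ can be absorbed into a constant coefficient. Using $\sigma(-z)=1-\sigma(z)$ and allowing zero polynomials, we may assume that the $\zeta_\alpha$ are distinct up to sign and that $\zeta_i=z_i^L$ for $i\le m$.

Apply the construction of Lemma 4 with $l=L$. By Lemma 1 we can take $\eta_i=z_i^L/N$ for $i\le m$, with a common integer $N\ge1$. Then $g$ becomes $G(Y)$, and $f_0$ becomes

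$$F(Y)=c_0+\sum_{i\le m}c_i\frac{Y_i^N}{1+Y_i^N},\qquad \widetilde F(\mathbf y)=\tilde c_0+\sum_{i\le m}\tilde c_i\,\sigma(Ny_i).$$

The numbers $\tilde c_i=\iota(c_i)$ are still $\mathbb Q$-independent. By a *polar hyperplane* we mean a pole of a term of $\widetilde F$ or of an active term of $\widetilde G$. These hyperplanes form a locally finite family.

*Step 1: off the polar hyperplanes, $\widetilde F=0$ implies $\widetilde G=0$.* The numerator of $F$ is

$$F\prod_{i\le m}(1+Y_i^N)=B_1Y_1^N+B_0,\qquad B_0,B_1\in\mathbb C[Y_2,\dots,Y_m].$$

Here $B_1-B_0=c_1\prod_{i\ge2}(1+Y_i^N)$. No factor of this product divides $B_0$, so $B_0$ and $B_1$ are coprime. The equation $c_0+\sum_{i\ge2}c_ia_i=0$ has a solution with all $a_i\notin\{0,1\}$, which gives a simple zero of $B_0$. By Eisenstein's criterion the numerator is irreducible over $\mathbb C$, and hence over $K_{L-1}$.

By Lemma 3 and (B), the relations among the $Y_j$ on $\Gamma$ form a prime ideal of height at most one in $K_{L-1}[Y^{\pm1}]$. The numerator of $F$ therefore generates this ideal and divides the numerator of $G$. The divisibility is preserved by $\iota$.

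*Step 2: the zeros of $\widetilde F$.* Take a line $\mathbf y^0+s\boldsymbol\nu$ that is not contained in a pole of a term of $\widetilde F$, with $\boldsymbol\nu\in\mathbb Z^k$ and $(\nu_1,\dots,\nu_m)\ne0$. Wherever one of the terms has a pole on this line, the total residue is a nonempty sum of numbers $\tilde c_i/(N\nu_i)$, which is nonzero. Thus poles never cancel, and $\widetilde F$ is nonconstant on the line. Since $m\ge3$, we obtain:

(i) Away from the poles of its terms, $\widetilde F$ cannot vanish on an open part of an affine subspace with rational direction and codimension at most two.

We also need:

(ii) If a hyperplane $\Pi$ has rational direction and is not a pole of a term of $\widetilde F$, then $\widetilde F$ has a zero on $\Pi$ away from those poles.

If $\Pi=\{y_i=\text{const}\}$ for some $i\le m$, this holds because at least two other sigmoids range freely over $\mathbb C\setminus\{0,1\}$. Otherwise choose a line in $\Pi$ with all of $\nu_1,\dots,\nu_m$ nonzero. On it $\widetilde F$ is a nonconstant rational function of $e^s$. Its values at $0$ and $\infty$ are $\tilde c_0$ plus sums of other $\tilde c_i$, and so are nonzero. It therefore vanishes at a finite $s$. No term has a pole there, since poles do not cancel.

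*Step 3: for each active $\alpha$, some $z_i^L$ is an odd multiple of $\zeta_\alpha$.* It suffices to treat maximal $\alpha$. If the assertion fails, (4.1) shows that $\Pi_\alpha$ is a pole neither of a term of $\widetilde F$ nor of another active term.

By (ii), $\widetilde F$ vanishes somewhere on $\Pi_\alpha$, and its zero set in $\Pi_\alpha$ has dimension $k-2$ there. By (i), this zero set contains a point $\mathbf y^*$ on no other polar hyperplane. By (i) again, $\mathbf y^*$ is a limit of zeros of $\widetilde F$ outside $\Pi_\alpha$. Along these zeros the term $\alpha$ of $\widetilde G$ tends to infinity while the others stay bounded. This contradicts Step 1.

*Step 4: conclusion.* We now have $\widetilde G=\sum_{i\le m}G_i(y_i)$. Near a zero of $\widetilde F$ off the polar hyperplanes, use the coordinates $a_i=\sigma(Ny_i)$. Since $\widetilde G$ vanishes on $\tilde c_0+\sum\tilde c_ia_i=0$, we have there

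$$\frac1{\tilde c_i}\frac{dG_i}{da_i}=\frac1{\tilde c_j}\frac{dG_j}{da_j}.$$

Any two of the coordinates vary independently on this hyperplane, because $m\ge3$. So these expressions equal one constant $\beta$, and $\widetilde G=\beta\widetilde F$ by analytic continuation.

Letting $y_1\to\pm\infty$ shows that $\beta\tilde c_1$ is a signed sum of numbers $\iota(P_\alpha(1)-P_\alpha(0))$. Hence $\beta=\iota(\beta_0)$ for a real constant $\beta_0$. Thus $G=\beta_0F$, and $g=\beta_0f_0$. ∎

### 4.2. Proof of Theorem 1

Let $B$ be a closed ball containing the support of $p$ in its interior, and write $\|\cdot\|_\infty$ for the maximum norm on $B$. Fix $\mathbf x_*\in B$ with $f_0(\mathbf x_*)>0$, and decompose

$$f_{\mathbf w}=s(\mathbf w)f_0+h_{\mathbf w},\qquad s(\mathbf w)=f_{\mathbf w}(\mathbf x_*)/f_0(\mathbf x_*).$$

The next lemma uses ideals to obtain inequalities that are uniform in a parameter, as in Françoise and Yomdin (1997).

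**LEMMA 6.** *There are finitely many points $\mathbf p_j\in\Gamma$ and a constant $C_0$ such that, whenever $|\mathbf u|\le R$, the function $h=h_{\mathbf w}$ satisfies*

$$\|h\|_\infty+\operatorname{Lip}_B(h)\le C_0\max_j|h(\mathbf p_j)|. \tag{4.2}$$

*Proof.* Write $h(\mathbf x,\mathbf w)=h_{\mathbf w}(\mathbf x)$ and fix $\mathbf w_1$. Let $\mathcal O$ be the Noetherian local ring of analytic germs at $\mathbf w_1$, with maximal ideal $\mathfrak m$. The germs $h(\mathbf x,\cdot)$ with $\mathbf x\in\Gamma$ generate an ideal $I$, and finitely many of them, $h(\mathbf p_j,\cdot)$, suffice.

A linear functional on $\mathcal O$ that annihilates $I+\mathfrak m^k$ is a finite combination of derivatives at $\mathbf w_1$. Applied to $h$, it gives a function in $\mathcal T$ that vanishes on $\Gamma$ and at $\mathbf x_*$. By Lemma 5 this function is identically zero.

It follows that every Taylor coefficient of $h$ in $\mathbf x$, at any point $\mathbf x_1$, lies in $I+\mathfrak m^k$ for all $k$. By Krull's intersection theorem it lies in $I$. The same theorem, applied in the ring of analytic germs at $(\mathbf x_1,\mathbf w_1)$, now gives

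$$h(\mathbf x,\mathbf w)=\sum_jU_j(\mathbf x,\mathbf w)\,h(\mathbf p_j,\mathbf w)$$

near that point, with analytic $U_j$. This bounds $h$ and its $\mathbf x$-gradient locally. Compactness of $B$ and of $\{|\mathbf u|\le R,\ |\mathbf v|\le1\}$ gives (4.2) on that set. Both sides of (4.2) are homogeneous in $\mathbf v$. ∎

Let $\mathcal H$ be the cone of all Lipschitz functions on $B$ satisfying (4.2). It is closed in the maximum norm, and its closed balls are compact by the Arzelà–Ascoli theorem. A nonzero $h\in\mathcal H$ is nonzero at some $\mathbf p_j$, so it is not a multiple of $f_0$ in $L^2(p)$. By compactness,

$$\operatorname{dist}_{L^2(p)}(h,\mathbb Rf_0)\asymp\|h\|_\infty\qquad(h\in\mathcal H). \tag{4.3}$$

Put $r(\mathbf w)=\|h_{\mathbf w}\|_\infty/s(\mathbf w)$ if $s(\mathbf w)>0$, and $r(\mathbf w)=\infty$ otherwise. Let $\bar r=\min(r,1)$.

Clearly $\theta\le C\bar r$. Conversely, normalize $\|f_{\mathbf w}\|=1$. Then (4.3) gives $\|h_{\mathbf w}\|_\infty\le C\theta$, and hence $|s-1|\le C\theta$. Therefore

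$$\theta\asymp\bar r. \tag{4.4}$$

An input with $|f_0(\mathbf x)|>r(\mathbf w)$ is classified correctly, and (G3) gives

$$\operatorname{Prob}\{|f_0(\mathbf x)|\le\delta\}\le C\delta. \tag{4.5}$$

Thus $\varepsilon\le C\bar r$.

For the converse, choose $a_0>0$ such that $E_0=\{f_0\ge a_0\}\cap B$ has positive probability. Choose $\gamma_1\in(0,\frac12)$ with $(1-\gamma_1)a_0>\gamma_1$. For $0<\delta\le1$ put

$$E_j^\pm=\Big\{\mathbf x\in B:\ |\mathbf x-\mathbf p_j|<\frac1{2C_0},\quad 0<\pm f_0(\mathbf x)<\frac{\gamma_1\delta}{2C_0}\Big\}.$$

Each of these sets, and $E_0$, has probability at least $\gamma\delta$. We claim that a student with $\bar r\ge\delta$ errs on the whole of one of them.

The zero function errs on $E_0$. For any other student, normalize $|s|+\|h\|_\infty=1$. If $\|h\|_\infty<\gamma_1\delta$, then $\bar r\ge\delta$ forces $s<0$, and the student errs on $E_0$. Otherwise (4.2) shows that, on the ball of radius $1/(2C_0)$ about some $\mathbf p_j$, the function $h$ has constant sign and modulus at least $\gamma_1\delta/(2C_0)$. The student then errs on $E_j^+$ or $E_j^-$.

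The claim gives $\varepsilon\ge\gamma\bar r$. Let $r_t$ be the supremum of $\bar r$ over the students with $|\mathbf u|\le R$ that classify $t$ examples correctly. If $r_t>\delta$, the examples miss one of our finitely many sets. Hence

$$\operatorname{Prob}\{t\,r_t>a\}\le Ce^{-\gamma a}. \tag{4.6}$$

Together with (4.4), this proves Theorem 1. ∎

### 4.3. Proof of Theorem 2(a)

We use the theorem of Comte, Lion, and Rolin (2000): *the finite volumes of the members of a globally subanalytic family are polynomials in globally subanalytic functions of the parameter and their logarithms.* The same then holds for integrals of bounded subanalytic functions over bounded sets. By Puiseux expansion, such a function of one parameter $\delta\downarrow0$ is either eventually zero or asymptotic to a nonzero constant times a power of $\delta$ and a power of $\log(1/\delta)$.

The function $V(\delta)=q\{r\le\delta\}$ is of this kind, and it is positive. Therefore

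$$V(\delta)\sim\text{const}\cdot\delta^\kappa\{\log(1/\delta)\}^\mu \tag{4.7}$$

for some $\kappa$ and $\mu$. In particular, $V(a\delta)\le Ca^CV(\delta)$ for $a\ge1$ and $\delta\le1$. By (4.4), $q\{\theta\le\delta\}\asymp V(\delta)$ for small $\delta$. It remains to prove that $t\langle e^*(t)\rangle\to\kappa$.

Following Amari (1993), we rescale $Z_t$, putting $Y_t=Z_t/V(1/t)$. The Poisson approximation used below is standard for discontinuous likelihoods (Ibragimov & Has'minskii, 1981; Chernozhukov & Hong, 2004).

**LEMMA 7.** *$\langle\log Y_t\rangle$ converges to a finite limit.*

*Proof.* Let $b_t=\min_{i\le t}|f_0(\mathbf x_i)|$. Then $V(b_t/2)\le Z_t\le CV(r_t)$, so

$$|\log Y_t|\le CJ_t,\qquad J_t=1+\log^+(tr_t)+\log^+\frac1{tb_t}. \tag{4.8}$$

By (4.5) and (4.6), every moment of $J_t$ is bounded in $t$. It thus suffices to prove that $Y_t$ converges in distribution.

Let $\nu_t$ be the image on $\mathcal H$ of the measure $q/V(1/t)$, restricted to $\{s>0\}$, under the map $\mathbf w\mapsto t\,h_{\mathbf w}/s(\mathbf w)$. Its mass on each ball is bounded in $t$, by (4.7). Consider a test function

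$$\Psi(h)=(a-\|h\|_\infty)_+\times(\text{a polynomial in finitely many values of }h).$$

Then $\int\Psi\,d\nu_t$ is a bounded ratio of two functions of $1/t$ of the kind described above, so it converges. By the Stone–Weierstrass theorem, $\nu_t$ converges vaguely to a measure $\nu$ on the locally compact space $\mathcal H$.

Put $\tau_i=tf_0(\mathbf x_i)$. By the coarea formula, the points $(\mathbf x_i,\tau_i)$ converge to a Poisson process on $\{f_0=0\}\times\mathbb R$ with intensity $p|\nabla f_0|^{-1}dS\,d\tau$. A student with image $h$ is correct on the examples exactly when $\tau_i+h(\mathbf x_i)$ and $\tau_i$ give the same label for all $i$.

Let $Y_t^a$ be the $\nu_t$-integral of the indicator of this event times a continuous cutoff, equal to $1$ for $\|h\|_\infty\le a$ and to $0$ for $\|h\|_\infty\ge a+1$. Only the points with $|\tau_i|\le a+1$ matter. Realize their convergence almost surely, by Skorokhod's theorem. By Fubini's theorem, the set of $h$ with some $\tau_i+h(\mathbf x_i)=0$ is $\nu$-null for almost every limiting configuration. Hence $Y_t^a$ converges in distribution for each $a$.

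Finally, (4.6) gives $\operatorname{Prob}\{Y_t\ne Y_t^a\}\le Ce^{-\gamma a}$ for $t>a$. Letting $a\to\infty$ completes the proof. ∎

The next lemma replaces the monotonicity of the remainder that Amari assumed.

**LEMMA 8.** *$|\langle e^*(t+1)\rangle-\langle e^*(t)\rangle|\le C/t^2$.*

*Proof.* Let $\mathbf x$ and $\mathbf x'$ be examples $t+1$ and $t+2$. Let $Z'_{t+1}$ be the measure obtained by adding only $\mathbf x'$ to the first $t$ examples. The difference to be estimated is

$$\Big\langle\log\frac{Z_{t+1}Z'_{t+1}}{Z_tZ_{t+2}}\Big\rangle .$$

The logarithm is zero if either new example excludes no student consistent with the first $t$. So it is zero unless both $|f_0(\mathbf x)|$ and $|f_0(\mathbf x')|$ are at most $Cr_t$. As in (4.8), its modulus is at most

$$\log\frac{Z_t}{Z_{t+2}}\le C\Big(J_t+\log^+\frac1{t|f_0(\mathbf x)|}+\log^+\frac1{t|f_0(\mathbf x')|}\Big).$$

By (4.5), each of the last two terms has mean $O(1/t)$. Integrating first over $\mathbf x$ and $\mathbf x'$ gives the bound $C\langle r_t^2J_t\rangle+C\langle r_t\rangle/t$. This is $O(t^{-2})$ by (4.6). ∎

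Fix $\eta>0$ and put $T=\lfloor\eta t\rfloor$. Lemma 7 and (4.7) give

$$\sum_{j=t}^{t+T-1}\langle e^*(j)\rangle=\langle\log Z_t\rangle-\langle\log Z_{t+T}\rangle\longrightarrow\kappa\log(1+\eta).$$

By Lemma 8, the sum equals $T\langle e^*(t)\rangle+O(\eta^2)$. Divide by $\eta$, let $t\to\infty$, and then let $\eta\to0$. This proves (a). ∎

### 4.4. Proof of Theorem 2(b) and (c)

*The identity $\kappa=2\lambda-1$.* Fix $\mathbf u$ and the direction of $\mathbf v$. The angle $\theta$ is constant on this ray. If the ray meets $W_R$, the norm $\tau=\|f_{\mathbf w}\|$ runs through all of $[\frac12,2]$, with a conditional prior density bounded above and below uniformly over rays. Also

$$\|f_{\mathbf w}-f_0\|^2=(\tau-1)^2+2\tau(1-\cos\theta).$$

Hence $q\{\|f_{\mathbf w}-f_0\|\le\delta\}\asymp\delta V(\delta)$ for small $\delta$, and $2\lambda=\kappa+1$.

*The upper bound in (2.1).* Copy the teacher into the student, and set to zero all weights from surplus units to the copied units and to the output. This defines an affine subspace on which $f_{\mathbf w}=f_0$. It meets the interior of $W_R$ and has codimension $d_0+\sum_l(m_l'-m_l)m_{l+1}$. The volume of its $\delta$-neighborhood gives the bound.

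*The lower bound in (2.1).* It suffices to show that $\mathbf w\mapsto f_{\mathbf w}$ has rank at least $d_0$ wherever $f_{\mathbf w}=f_0$. Compactness then gives $q\{\|f_{\mathbf w}-f_0\|\le\delta\}\le C\delta^{d_0}$.

First consider the teacher's own parameters. A first variation of $f_0$ has the form

$$\dot c_0+\sum_i\dot c_ia_i^L+\sum_ic_i\,a_i^L(1-a_i^L)\,\dot z_i^L,\qquad\dot z^L_i\in K_{L-1}.$$

If it vanishes, Lemma 1 gives $\dot c_i=0$ and $\dot z_i^L=0$. The same argument applies to each equation $\dot z_i^{l}=0$ in turn. Since no column is zero, the whole variation of the parameter vanishes. The teacher's rank is therefore $d_0$.

Now let $f_{\mathbf w}=f_0$. Induction upward, using Lemma 4, gives two facts about the student:

* each preactivation in layer $l$ is constant or lies outside $\mathcal A_{l-2}$;
* all affine relations among the activations of one layer follow from elementary ones, of the forms $a=\text{const}$, $a=a'$ and $a=1-a'$.

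Induction downward, using Lemma 4 and the absence of zero columns, shows that each teacher unit has a *copy*. By this we mean a student unit in the same layer whose preactivation is $\pm z_i^l$. Select one copy of each teacher unit. Let $\tilde a_i^l$ be its activation or one minus its activation, according to the sign, and put $\tilde{\mathbf a}^0=\mathbf x$.

Given increments $\dot A,\dot b,\dot c$ of the teacher's parameters, add $\pm(\dot b_i^l+\sum_j\dot A_{ij}^l\tilde a_j^{l-1})$ to the preactivation of every copy of unit $(l,i)$. Add $\dot c_0+\sum_i\dot c_i\tilde a_i^L$ to the output. This changes $\mathbf w$ linearly. Layer by layer, the elementary relations persist, so all affine relations persist, and the copies compute the units of the perturbed teacher. The student thus reproduces every perturbed teacher, and its rank is at least $d_0$. This proves (b).

*Equal widths.* Near an interior point realizing $f_0$, the angle $\theta$ is at most a constant times the distance to the ray obtained by scaling $\mathbf v$. Hence $\kappa\le d-1$.

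For the reverse inequality, we claim that $|\mathbf v|/\|f_{\mathbf w}\|$ is bounded when $\mathbf u$ is bounded and $\theta$ is small enough. Otherwise the subanalytic curve selection lemma gives an analytic arc $\mathbf w(\tau)$ with $|\mathbf v|=1$, $f_{\mathbf w(0)}=0$ and $\theta(\mathbf w(\tau))\to0$ as $\tau\downarrow0$.

The first nonzero Taylor coefficient of $f_{\mathbf w(\tau)}$ is then a positive multiple of $f_0$. It also has the form $\sum_{j\le m}P_j(\sigma(z_j'))$, where $P_j\in K_{L-1}[T]$ and the $z_j'$ are the last-layer preactivations at $\mathbf w(0)$. By Lemma 4, these $m$ functions are the $z_i^L$ up to order and sign. Their activations and the constant $1$ are therefore linearly independent, which contradicts $f_{\mathbf w(0)}=0$.

By the claim, for some $R$ every ray through a point of $W$ with small $\theta$ meets $W_R$. Polar coordinates in $\mathbf v$ show that the volume of $\{\theta\le\delta\}$ in $W$ is at most a constant times its volume in $W_R$. By (b), the latter is $\delta^{d-1+o(1)}$. Hence $\kappa\ge d-1$, which proves (c). ∎

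## 5. CONCLUDING REMARKS

For regular machines the noiseless coefficient $d$ is twice the stochastic coefficient $d/2$. Theorem 2 shows that, in its setting, this relation survives the singularities of an overparameterized deep network. The only correction is one degree of freedom for the output scale. Any computation of $\lambda$ on $W_R$ therefore also determines a noiseless learning curve.

Theorem 1 fails in general if the restrictions on depth, last width or input dimension are dropped.

* A student with one more layer can compute $\sigma(f_0)-\frac12$. This has the teacher's labels and is not proportional to $f_0$.
* If $m=2$, clearing denominators shows that the labels depend on the five numbers $c_0,c_1,c_2,b^L_1,b^L_2$ only through four:
$$c_0,\quad(c_0+c_1)e^{b^L_1},\quad(c_0+c_2)e^{b^L_2},\quad(c_0+c_1+c_2)e^{b^L_1+b^L_2}.$$
Such a network violates Amari's regularity condition even after the output scale is fixed.
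* If $n=1$, a monotone teacher has a single boundary point, and its labels impose only one equation on nearby students.

Several questions remain. The constant in Lemma 6 comes from a Noetherian argument, so we do not know how large $t$ must be. For wider students and domains other than $W_R$, the coefficient is identified only as the exponent in Theorem 2(a). Rectifier units are not covered. Finally, for the generalization error, the inequality $\langle e(t)\rangle\le\langle e^*(t)\rangle$ gives the upper bound $(\kappa+o(1))/t$, but its exact coefficient is not determined here.

## REFERENCES

Amari, S. (1993). A universal theorem on learning curves. *Neural Networks*, **6**, 161–166.

Amari, S., & Murata, N. (1993). Statistical theory of learning curves under entropic loss criterion. *Neural Computation*, **5**, 140–153.

Aoyagi, M., & Nagata, K. (2012). Learning coefficient of generalization error in Bayesian estimation and Vandermonde matrix-type singularity. *Neural Computation*, **24**, 1569–1610.

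Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics*, **93**, 252–268.

Buzaglo, G., Harel, I., Nacson, M. S., Brutzkus, A., Srebro, N., & Soudry, D. (2024). How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers. *Proceedings of the 41st International Conference on Machine Learning*.

Carlini, N., Chávez-Saab, J., Hambitzer, A., Rodríguez-Henríquez, F., & Shamir, A. (2024). Polynomial time cryptanalytic extraction of deep neural networks in the hard-label setting. arXiv:2410.05750.

Chernozhukov, V., & Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica*, **72**, 1445–1480.

Comte, G., Lion, J.-M., & Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. *Illinois Journal of Mathematics*, **44**, 884–888.

Fefferman, C. (1994). Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, **10**, 507–555.

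Françoise, J.-P., & Yomdin, Y. (1997). Bernstein inequalities and applications to analytic geometry and differential equations. *Journal of Functional Analysis*, **146**, 185–205.

Fukumizu, K. (1996). A regularity condition of the information matrix of a multilayer perceptron network. *Neural Networks*, **9**, 871–879.

Haussler, D., Kearns, M., & Schapire, R. E. (1994). Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, **14**, 83–113.

Henson, C. W., Rubel, L. A., & Singer, M. F. (1989). Algebraic properties of the ring of general exponential polynomials. *Complex Variables*, **13**, 1–20.

Ibragimov, I. A., & Has'minskii, R. Z. (1981). *Statistical estimation: Asymptotic theory*. New York: Springer.

Ikeda, K., & Amari, S. (1996). Geometry of admissible parameter region in neural learning. *IEICE Transactions on Fundamentals*, **E79-A**, 938–943.

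Sussmann, H. J. (1992). Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, **5**, 589–593.

Vlačić, V., & Bölcskei, H. (2021). Affine symmetries and neural network identifiability. *Advances in Mathematics*, **376**, 107485.

Watanabe, S. (2001). Algebraic analysis for nonidentifiable learning machines. *Neural Computation*, **13**, 899–933.

Watanabe, S. (2009). *Algebraic geometry and statistical learning theory*. Cambridge: Cambridge University Press.

Zilber, B. (2005). Pseudo-exponentiation on algebraically closed fields of characteristic zero. *Annals of Pure and Applied Logic*, **132**, 67–95.
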